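# Local versus collective reconstruction of a pure qubit state with an arbitrary prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare local and collective measurements on $N$ copies of a pure qubit state drawn from an arbitrary prior distribution. We prove that adaptive von Neumann measurements, one on each copy, always come within a factor $O(N^4)$ of the optimal collective infidelity, and that the exponent 4 cannot be lowered. The prior that attains this order consists of six states. It depends on $N$, and both of its infidelities are exponentially small. If generalised measurements are allowed on the single copies, the worst-case factor is still at least of order $N^2$.

## 1. Introduction

How well a quantum state can be reconstructed from $N$ copies depends on the available measurements and on what is known about the state beforehand. A collective measurement (CM) acts on all the copies together. A local scheme measures them one after another, and may use earlier outcomes to orient the next measurement. Two questions then arise: *i*) how much larger than the collective error can the local error be, if the prior is arbitrary, and *ii*) which priors are the least favourable to local measurements?

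For pure qubits, the cases that have been solved are very favourable to local schemes. With the isotropic prior the collective infidelity is $1/(N+2)$ [1], and local von Neumann measurements reach it at leading order [2–4]. Bagan, Baig, Monras and Muñoz-Tapia [4] set up the problem for any prior. They solve it asymptotically for the isotropic and equatorial priors, and conclude that collective measurements bring no significant improvement. For discriminating two states, local schemes are exactly optimal for every $N$ [5].

The result closest to ours is that of Nair, Guha and Tan [6]. Building on the optical receivers of Kennedy and Bondurant [7], they discriminate $J$ pure states by testing them in turn. Their error probability is $O(N^{J-2}f^N)$, where $f$ is the largest fidelity between two of the states, so it has the collective exponent found in [8]. This bound deteriorates with the number of states and does not cover continuous priors. It also leaves open whether any polynomial factor is necessary.

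Here we show that, for adaptive von Neumann measurements, the worst ratio of local to collective infidelity over all priors is of order exactly $N^4$. The same holds for the error probability in discriminating any finite number of pure qubit states. To our knowledge, neither a polynomial bound valid for all priors nor an unbounded lower bound on this ratio was previously known.

The exponent has a geometrical origin. An unlikely state can be surrounded by five equidistant likely ones that are farther from each other than from it, but not by six. A local scheme has to reject the five one at a time, and each rejection after the first costs a factor $N$.

Section 2 fixes the notation and states the results. The lower bounds are proved in Section 3, and a local scheme for an arbitrary prior is constructed in Section 4. Section 5 discusses what remains open.

## 2. Infidelity for an arbitrary prior

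We denote a pure state and its Bloch vector by the same letter, and use the distance

$$D(a,b)=\sqrt{1-|\langle a|b\rangle|^2}=\tfrac12|a-b| .$$

A ball of radius $\rho$ covers a fraction $\min(1,\rho^2)$ of the Bloch sphere. The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line.

Suppose a scheme gives the outcome $x$ with probability $p_n(x)$ on $|n\rangle^{\otimes N}$, and then guesses the pure state $M(x)$. Its *risk* is

$$r(n)=\sum_x p_n(x)\,D^2(n,M(x)).$$

This is a continuous function of $n$. For a prior $\pi$, the infidelity is $E=1-F=\int r\,d\pi$. We consider its infimum over three classes of schemes.

- $E_{\rm CM}$: any measurement on the $N$ copies is allowed.
- $E_{\rm G}$: each copy is measured once, in turn, with a generalised measurement (a POVM with finitely many outcomes) that may depend on all earlier outcomes.
- $E_{\rm vN}$: the same, with von Neumann measurements only. This is the optimal local scheme of [4].

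Clearly $E_{\rm CM}\le E_{\rm G}\le E_{\rm vN}$.

We need only one constraint on collective schemes, the standard two-point bound. By Helstrom's theorem [9], every measurement on $N$ copies of states $a,b$ at distance $D$ satisfies

$$\sum_x\min\{p_a(x),p_b(x)\}\ \ge\ 1-\sqrt{1-(1-D^2)^N}\ \ge\ \tfrac12(1-D^2)^N. \tag{1}$$

The triangle inequality gives $D^2(a,M)+D^2(b,M)\ge D^2/2$ for every guess $M$. Hence

$$r(a)+r(b)\ \ge\ \tfrac14\,D^2(1-D^2)^N. \tag{2}$$

Our results are the following.

**Theorem 1.** *Let $N\ge2$. For every collective scheme with risk $r$, there is an adaptive von Neumann scheme on the same $N$ copies whose risk is at most $CN^4r(n)$ at every pure qubit state $n$. In particular, every prior satisfies*

$$E_{\rm vN}\le CN^4E_{\rm CM}.$$

**Theorem 2.**

*(a) For every sufficiently large $N$ there is a prior on six states with $E_{\rm vN}\ge cN^4E_{\rm G}\ge cN^4E_{\rm CM}>0$.*

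*(b) For every sufficiently large $N$ there is a prior on six states with $E_{\rm G}\ge cN^2E_{\rm CM}>0$.*

*(c) For every positive function $f(N)=o(N^4)$ there is a countably supported prior, independent of $N$, with $E_{\rm vN}\ge f(N)E_{\rm CM}>0$ for infinitely many $N$.*

Together, Theorems 1 and 2(a) give

$$\sup_{\pi:\ E_{\rm CM}>0}\ \frac{E_{\rm vN}}{E_{\rm CM}}=\Theta(N^4). \tag{3}$$

## 3. A six-state prior

Let $4/N\le q\le1/10$ and $\omega=e^{2\pi i/5}$. Consider the north pole and a regular pentagon around it,

$$|a_0\rangle=|{\uparrow}\rangle,\qquad |a_j\rangle=\sqrt{1-q}\,|{\uparrow}\rangle+\sqrt q\,\omega^j|{\downarrow}\rangle\quad(j=1,\dots,5).$$

Then $D^2(a_0,a_j)=q$. Two distinct vertices satisfy

$$\tfrac65q\ \le\ 4q(1-q)\sin^2(\pi/5)\ \le\ D^2(a_i,a_j)\ \le\ 4q. \tag{4}$$

Define

$$w=e^{-Nq/10},\qquad \varepsilon=q\,w\,(1-q)^N .$$

The prior gives probability $1/(5+w)$ to each vertex and $w/(5+w)$ to the pole. By (2), $E_{\rm CM}\ge\varepsilon/24>0$.

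### 3.1 Collective measurements

We use the Gram–Schmidt measurement of [8]. Given an ordered list of states, let $\Pi_k$ project onto the span of the $N$-fold tensor powers of the first $k$. The effect $\Pi_k-\Pi_{k-1}$ is assigned to the $k$th state, and the remainder of the identity to the last one.

The $k$th state is misidentified with probability $v^\dagger\Gamma^{-1}v$. Here $\Gamma$ is the Gram matrix of the preceding tensor powers, and $v$ lists their overlaps with the $k$th. If $\Gamma\ge1/2$, this probability is at most

$$2\sum_{i<k}(1-D_{ik}^2)^N, \tag{5}$$

where $D_{ik}$ is the distance between the $i$th and $k$th states.

Take the order $a_1,\dots,a_5,a_0$. In any row of $\Gamma$, the moduli of the off-diagonal entries add up to at most $4e^{-3Nq/5}<1/2$, so (5) applies. A wrong guess costs at most $4q$, and $(1-6q/5)^N\le w(1-q)^N$. Therefore

$$E_{\rm CM}\le\frac{4q}{5}\left[20\,(1-6q/5)^N+10\,w(1-q)^N\right]\le24\,\varepsilon. \tag{6}$$

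### 3.2 Local measurements

Fix a local scheme. Refining a measurement cannot hurt, so we may assume that each single-copy effect is $|x\rangle\langle x|$ for an unnormalised vector $|x\rangle$. In this subsection, probabilities and averages $\langle\cdot\rangle$ refer to the signal state $a_0$, and $p_j$ stands for $p_{a_j}$.

Put $t=q/(1-q)\le1/9$. To each outcome of nonzero probability associate the number

$$z=\sqrt t\;\frac{\langle x|{\downarrow}\rangle}{\langle x|{\uparrow}\rangle}.$$

The form of the states and the completeness of the measurement give

$$\frac{p_j(x)}{p_0(x)}=(1-q)\,|1+\omega^jz|^2,\qquad\langle z\rangle=0,\qquad\langle|z|^2\rangle\le t. \tag{7}$$

An outcome is strong evidence against $a_j$ only if $z$ is close to $-\omega^{-j}$. To keep track of such outcomes, define

$$h(z)=\begin{cases}0,&|z|<1/2,\\ \min(1,|z|^2),&|z|\ge1/2.\end{cases}$$

Then

$$\langle h\rangle\le\mu,\qquad\text{where }\ \mu=\begin{cases}t&\text{for generalised schemes},\\ q&\text{for von Neumann schemes}.\end{cases} \tag{8}$$

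The first case follows from (7). In the second, let the two outcomes have probabilities $u\le1/2$ and $1-u$. The latter has $|z|^2=tu/(1-u)<1/4$, so it does not contribute. The former contributes at most $\min\{u,t(1-u)\}\le t/(1+t)=q$.

Let $\ell(z)=-\ln|1+z|^2$. There is an absolute constant $K\ge1$ such that, for all $z$,

$$(1-h)\,\ell\le-2\,{\rm Re}\,z+K|z|^2,\qquad(1-h)\,\ell^2\le K|z|^2, \tag{9}$$

where the left-hand sides are read as zero for $|z|\ge1$. For $|z|<1/2$ this is Taylor's theorem. For $1/2\le|z|<1$ we have $|\ell|\le-2\ln(1-|z|)$ and $1-h\le2(1-|z|)$. Both left-hand sides are therefore bounded on $|z|\ge1/2$, where also $2|z|\le4|z|^2$. This proves (9).

*Marking the copies.* We introduce auxiliary random marks, which the scheme does not see. After a copy is measured, we mark it with probability $h+\gamma(1-h)$, where

$$\gamma=\frac{\mu-\langle h\rangle}{1-\langle h\rangle}\in[0,1].$$

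Whatever the past, the copy is then marked with total probability exactly $\mu$, so the marks are independent. Moreover, conditioning on the whole pattern of marks just replaces the law of each outcome, given the earlier outcomes, by its law given these and its own mark.

On an unmarked copy that law is $(1-h)p_0/(1-\langle h\rangle)$. By (7) and (9), each $\ell(\omega^jz)$ then has conditional mean at most $2Kt$ and conditional second moment at most $2Kt$.

Consider the first $m=\lfloor N/(60K+20)\rfloor$ copies, with $N$ large enough that $m\ge4$. Condition on a pattern with exactly four marks among them. Let $S_j$ be the sum of $\ell(\omega^jz)$ over the unmarked copies. It is a sum of conditional means, at most $2Kmt$ in total, plus a martingale of variance at most $2Kmt$. Chebyshev's inequality and a union bound show that, with probability at least $1/2$,

$$S_j\le2Kmt+\sqrt{20Kmt}\le3Kmt+5\qquad\text{for all }j=1,\dots,5 .$$

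The fifth roots of unity are more than 1 apart. Hence each marked copy has $|1+\omega^jz|<1/2$ for at most one $j$. As there are only four marks, some $j$ has $|1+\omega^jz|\ge1/2$ on all the marked copies. For this $j$, the record $y$ of the first $m$ outcomes satisfies

$$\frac{p_j(y)}{p_0(y)}\ \ge\ (1-q)^m\,4^{-4}\,e^{-3Kmt-5}\ \ge\ e^{-11-(3K+1)mt}\ \ge\ e^{-11}w, \tag{10}$$

where we used $1-q\ge e^{-t}$ and $t\le2q$.

Summing over patterns, the records that satisfy (10) for some $j$ have total probability at least $\frac12\binom m4\mu^4(1-\mu)^{m-4}$. After each such record, apply (2) to $a_0$, $a_j$ and the remaining $N-m$ copies. We obtain

$$E\ \ge\ \frac{e^{-11}w}{6}\cdot\frac12\binom m4\mu^4(1-\mu)^{m-4}\cdot\frac q4(1-q)^{N-m}.$$

Now $\binom m4\ge cN^4$ and $1-t=(1-q)(1-t^2)\ge(1-q)e^{-2q^2}$. The two cases of (8) thus give

$$E_{\rm vN}\ge c\,(Nq)^4\,\varepsilon,\qquad E_{\rm G}\ge c\,(Nq)^4e^{-2Nq^2}\,\varepsilon. \tag{11}$$

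With $q=N^{-1/2}$, Eqs. (6) and (11) prove Theorem 2(b). With $q=1/10$ they give the lower bound in (3).

### 3.3 Three-outcome measurements

To prove Theorem 2(a), it remains to show that $E_{\rm G}\le C\varepsilon$ for $q=1/10$.

Let $P_i=1-|a_i\rangle\langle a_i|$. An outcome whose effect is proportional to $P_i$ *rejects* the vertex $a_i$. While at least two vertices remain unrejected, let $i<k$ be the two lowest remaining indices and measure

$$\{\,0.95\,P_i,\quad0.055\,P_k,\quad1-0.95\,P_i-0.055\,P_k\,\}.$$

The last operator has positive trace, and its determinant $-0.005+0.05225\,D^2(a_i,a_k)$ is positive by (4). So this is a valid measurement. When only $a_i$ remains, measure $\{P_i,1-P_i\}$. At the end, guess the remaining vertex of lowest index, or $a_0$ if none remains.

Suppose the signal is a vertex. It is never rejected. As long as a vertex of lower index remains, each copy rejects one with probability at least $0.95\times0.12=0.114$. At most four such rejections are needed, so the error probability is at most $CN^3(0.886)^N$. This is at most $C\varepsilon$, because $0.886<0.9\,e^{-0.01}$.

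Suppose the signal is $a_0$. We use the following identity for the waiting time $\tau\in\{1,2,\dots\}$ of an event that has probability $p>q$ per copy:

$$\big\langle(1-q)^{-\tau}\big\rangle=\frac{p}{p-q}. \tag{12}$$

The first four rejections have $p=0.1005$. Let $T_4$ be their total waiting time. The fifth rejection has probability $q$ per copy, so the error probability is at most

$$\big\langle(1-q)^{N-T_4}\big\rangle=201^4(1-q)^N.$$

Since $a_0$ has prior probability less than $w$, we conclude that $E_{\rm G}\le C\varepsilon$.

### 3.4 A prior independent of $N$

For Theorem 2(c) we use a sum of rotated six-state priors. The $k$th has parameters $q_k,N_k,\varepsilon_k$ and total mass $\nu_k$, where $\nu_1=1$ and $\nu_{k+1}=\nu_k\varepsilon_k/2$. Normalising the sum does not affect ratios of infidelities.

Suppose the first $k-1$ terms have been chosen. Place the new pole outside their support. Take $q_k\le1/10$ so small that each old state has $D^2\ge2q_k$ from every other old or new state. It remains to choose $N=N_k$.

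By (11), the $k$th term alone forces $E_{\rm vN}\ge c\,\nu_k(Nq_k)^4\varepsilon_k$ for large $N$. For the collective scheme, list the old states first, then the new vertices, and then the new pole. For large $N$, Eq. (5) applies and bounds the contribution of all these states by $C_k\varepsilon_k$, with $C_k$ independent of $N$. All later terms together have mass at most $\nu_k\varepsilon_k$.

Thus $E_{\rm vN}/E_{\rm CM}\ge c_kN^4$, with $c_k>0$ independent of $N$. Choosing $N_k>N_{k-1}$ large enough makes this exceed $f(N_k)$. This completes the proof of Theorem 2.

## 4. A local scheme for any prior

We derive Theorem 1 from a statement about finite lists of states.

**Proposition.** *Let $\phi_1,\dots,\phi_J$ be pure qubit states, and let $1\ge q_1\ge\dots\ge q_J\ge1/N$ satisfy*

$$D^2(\phi_i,\phi_j)\ge q_j\qquad\text{for all }i<j. \tag{13}$$

*There is an adaptive von Neumann scheme on $N$ copies which, for each signal $\phi_j$, fails to guess $\phi_j$ with probability*

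$$e_j\le CN^4q_j^2(1-q_j)^N. \tag{14}$$

The constant does not depend on $J$. We first derive the consequences of the Proposition, and then prove it in Sections 4.2–4.4.

### 4.1 Reduction to finitely many states

Let $r$ be the risk of a collective scheme. At states with $r(n)>1/(32N)$, the bound of Theorem 1 holds for any local scheme, since a risk never exceeds 1.

The remaining states form a compact set. Choose a minimiser $\phi_1$ of $r$ in this set and remove the open ball of radius $N^{-1/2}$ around it. Choose a minimiser $\phi_2$ in what is left, and continue until nothing remains. This takes finitely many steps, and $r(\phi_1)\le r(\phi_2)\le\cdots$.

The function $g(u)=u(1-u)^N$ decreases on $[1/N,1]$ from $g(1/N)\ge1/(4N)$ to 0. We can therefore define a nonincreasing sequence $q_j\in[1/N,1]$ by

$$g(q_j)=8\,r(\phi_j).$$

For $i<j$ we have $D^2(\phi_i,\phi_j)\ge1/N$, and (2) gives $g(D^2(\phi_i,\phi_j))\le g(q_j)$. Hence (13) holds, and the scheme of the Proposition has $e_j\le CN^4r(\phi_j)$.

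Now let $n$ be a state removed at step $j$, and put $D=D(n,\phi_j)$. Then $D^2<1/N$ and $r(\phi_j)\le r(n)$. Eq. (2) gives $D^2/4\le g(D^2)\le8r(n)$, so $D^2\le32\,r(n)$.

With a suitable choice of phases, $\||n\rangle^{\otimes N}-|\phi_j\rangle^{\otimes N}\|^2\le2ND^2$. Let $O$ be the effect corresponding to the event that the local guess differs from $\phi_j$. By the triangle inequality,

$$\big\|O^{1/2}|n\rangle^{\otimes N}\big\|^2\le2e_j+4ND^2.$$

The local risk at $n$ is therefore at most $D^2+2e_j+4ND^2\le CN^4r(n)$. This proves Theorem 1.

*Discrimination.* Suppose a collective measurement identifies the members of a finite set of states with error probabilities $\delta_1\le\delta_2\le\cdots$. States with $\delta_j>1/16$ can be ignored at the cost of a factor 16. For the others, define $q_j\ge1/N$ by $(1-q_j)^N=4\delta_j$. Eq. (1) gives (13), and so $e_j\le CN^4\delta_j$.

Conversely, take the prior of Section 3 with $q=1/10$. The local error probability is at least $E_{\rm vN}\ge cN^4\varepsilon$, while the collective one is at most $C\varepsilon$ by (5). Thus (3) also holds for error probabilities, with the supremum taken over finitely supported priors.

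### 4.2 Neighbours on the Bloch sphere

In the theory of spherical packings it is well known that a cap touches at most five others in a packing of equal caps [10]. We need a quantitative version of this fact.

**Lemma 1.** *Let $0<q\le3/4$. Consider states with $D^2\ge q$ from each other and from a state $\phi$. At most five of them have $D^2\le q(1+q/6)$ from $\phi$, and at most six have $D^2\le7q/6$ from $\phi$.*

*Proof.* Put $\phi$ at the pole. Take two states at squared distances $a,b\in[q,(1+\delta)q]$ from it, where $\delta\le1/6$, and let $\theta$ be the difference of their azimuths. Their mutual squared distance is

$$\frac{(a-b)^2}{\big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\big)^2}+4\sqrt{ab(1-a)(1-b)}\,\sin^2\frac\theta2 .$$

Since $1-a$ and $1-b$ are at least $1/8$, this is at most

$$q\left[2\delta^2+4(1+\delta)(1-q)\sin^2(\theta/2)\right].$$

Among six states, two have $\theta\le\pi/3$. For $\delta=q/6$ the bracket is then at most $q^2/18+1-5q/6<1$. Among seven states, two have $4\sin^2(\theta/2)\le4\sin^2(\pi/7)<0.76$. For $\delta=1/6$ the bracket is then less than $0.95$. Both cases contradict the assumed separation. ∎

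The second lemma controls the more distant states.

**Lemma 2.** *Let $0<\Delta\le1$. Consider states with $D^2\ge\Delta$ from each other, whose distances $D_i$ from $\phi$ satisfy $7q/6\le D_i^2\le v$. Then*

$$\prod_i\frac{D_i^2}{D_i^2-q}\le49\left(1+\frac{16v}{\Delta}\right)^{56q/\Delta}.$$

*Proof.* Order the states by their distance from $\phi$. The open balls of radius $\sqrt\Delta/2$ around them are disjoint. Comparing areas gives

$$k\Delta/4\le(D_k+\sqrt\Delta/2)^2\le2D_k^2+\Delta/2,$$

so $D_k^2\ge(k-2)\Delta/8$. In particular $k-2\le8v/\Delta$.

The first two factors are at most 7 each. For $k\ge3$, the logarithm of the $k$th factor is at most

$$\frac{q}{D_k^2-q}\le\frac{7q}{D_k^2}\le\frac{56q}{(k-2)\Delta}.$$

The result follows from $\sum_{l=1}^L1/l\le\ln(2L+1)$. ∎

### 4.3 The scheme

A *test* of $\phi_i$ is the von Neumann measurement along its Bloch vector. The outcome orthogonal to $\phi_i$ rejects $\phi_i$. A *run* on $\phi_i$ repeats the test on fresh copies until $\phi_i$ is rejected. A run on the signal state never ends.

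The scheme of [6] makes runs on all the states in a fixed order. When the list is long, this spends many copies on states far from the signal. We therefore locate the signal roughly, as in two-stage estimation [2], and try the nearby states first. A run on $\phi_i$ may be too slow, however, if the signal is a nearby state of lower index. To prevent this, we first reject all the relevant states in a ring around the chosen region.

The scheme proceeds in stages labelled by $Q=10^{-4},10^{-6},10^{-8},\dots$. Put $R=\ln^2(1/Q)$. Stage $Q$ has four steps.

*a*) Make runs, in increasing order of index, on all unrejected states with $q_i>100Q$.

*b*) Measure $\lceil1/Q\rceil$ copies along each of three orthogonal axes. Let $u$ be the normalised vector of the three sample means, chosen arbitrarily if they all vanish. This is the tomographic guess of [4].

*c*) Consider the states with $q_i>Q/100$ in the ring

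$$R\sqrt Q\le D(u,\phi_i)\le(R+15)\sqrt Q .$$

Test each of them $\lceil1/(RQ)\rceil$ times, even if it has already been rejected. Say that the ring is *cleared* if every one of them is rejected during these tests.

*d*) If the ring is cleared, make runs, in increasing order of index, on all unrejected states with $q_i>Q/100$ and $D(u,\phi_i)<R\sqrt Q$.

The scheme stops when the $N$ copies are used up. If the next copy would have been used in a run on $\phi_i$, the guess is $\phi_i$. Otherwise the guess is arbitrary.

We need two properties of steps *b* and *c*.

First, they use at most $C/Q$ copies. Indeed, by (13) the states tested in step *c* are more than $\sqrt Q/10$ apart. The balls of radius $\sqrt Q/20$ around them are disjoint and lie in a ring of area at most $CRQ$. There are therefore at most $CR$ such states, and $R\le C/Q$.

Second, they rarely fail. Call a stage *successful* for the signal $n$ if $D(u,n)\le R\sqrt Q/2$ and the ring is cleared. If $s$ is the vector of sample means, then $D(u,n)\le|s-n|$. By Hoeffding's inequality, the first condition fails with probability at most $6e^{-R^2/24}$. When it holds, each state in the ring has $D^2\ge R^2Q/4$ from $n$, and survives its tests with probability at most $e^{-R/4}$. Hence

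$$\Pr(\text{stage }Q\text{ is not successful})\le C\,e^{-c\ln^2(1/Q)}. \tag{15}$$

### 4.4 Error probability

Fix the signal $\phi_j$, and write $q=q_j$ and $D_i=D(\phi_i,\phi_j)$. Imagine an unlimited supply of copies, and let $T$ be the number used before the run on $\phi_j$ begins. Then $e_j\le\Pr(T>N)$.

Suppose first that $q>3/4$. Three unit vectors cannot have all their scalar products below $-1/2$, so (13) forces $j\le2$. The scheme begins with runs on $\phi_1,\dots,\phi_j$. Thus $e_j=0$ if $j=1$, and $e_j\le(1-q)^N$ if $j=2$. This gives (14). From now on $q\le3/4$.

Each state receives at most one run, and steps *b* and *c* of a stage do not depend on anything that happened before them. We may therefore draw in advance, independently of each other, the outcomes of these steps for every stage and a run length $\tau_i$ for every $i\ne j$. The variable $\tau_i$ is geometric with success probability $D_i^2$.

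Steps *b*–*d* of stage $Q$ are reached only if $q\le100Q$, since otherwise step *a* starts the run on $\phi_j$. Summing a geometric series, the copies used outside runs number at most a fixed integer $B\le C/q$.

*The runs that can occur.* We claim that every run before the one on $\phi_j$ has its index in

$$I_1=\{i<j\}\ \cup\ \{i>j:\ D_i^2\ge2q,\ \ q_i>10^{-4}q\}.$$

Because of the ordering, a run with $i>j$ cannot precede the run on $\phi_j$ in step *a*. Suppose it does so in step *d* of stage $Q$. Then $q\ge q_i>Q/100\ge10^{-4}q$. The signal is not in the ring, because the ring was cleared. It is not in the inner ball either, because its run would then have come first. So it lies outside the ring, and $D_i^2\ge225Q\ge2q$. This proves the claim.

*The runs that usually occur.* Suppose $q\le10^{-4}$, and let $Q_*$ be the stage with $Q_*/100<q\le Q_*$. Let $\mathcal G$ be the event that stage $Q_*$ is successful and that stage $100Q_*$, if it exists, is successful too. This event is independent of the $\tau_i$. By (15),

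$$\Pr(\mathcal G^c)\le C\,e^{-c\ln^2(1/q)}. \tag{16}$$

On $\mathcal G$, the run on $\phi_j$ begins no later than step *d* of stage $Q_*$. The earlier runs are of two kinds. Those made in a step *a*, or in step *d* of a stage $Q\ge10^4Q_*$, have $q_i>100q$. Those made in step *d* of the stages $100Q_*$ and $Q_*$ have $i<j$ and $D_i\le\frac32R\sqrt Q$, where $q\le Q<10^4q$. So on $\mathcal G$ all their indices lie in

$$I_0=\{i:\ q_i>100q\}\ \cup\ \{i<j:\ D_i\le150\sqrt q\,\ln^2(1/q)\}\ \subseteq\ \{i<j\}.$$

If $q>10^{-4}$ we take $\mathcal G$ and $I_0$ to be empty. Then (16) still holds, with a larger constant.

*The five nearest states.* Let $A$ consist of the five indices $i<j$ with the smallest $D_i$, or of all $i<j$ if there are fewer than five. Each has $D_i^2\ge q$. For every integer $k$ with $0\le k\le N$, comparison with a binomial distribution gives

$$\Pr\Big(\sum_{i\in A}\tau_i>k\Big)\le\sum_{l=0}^4\binom kl q^l(1-q)^{k-l}\le C(Nq)^4(1-q)^k, \tag{17}$$

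where we used $Nq\ge1$ and $1-q\ge1/4$. The final bound holds trivially for negative $k$ as well.

Apply Lemma 1 to the states with $i<j$. It shows that all indices in $I_1\setminus A$ have $D_i^2\ge7q/6$, with at most one exception. The exception has $D_i^2>q(1+q/6)$, and therefore $D_i^2/(D_i^2-q)\le7/q$.

*The remaining states.* Let $I=I_0$ on $\mathcal G$ and $I=I_1$ otherwise. We have shown that

$$T\le B+\sum_{i\in A}\tau_i+\sum_{i\in I\setminus A}\tau_i .$$

Use (17) with $k=N-B-\sum_{i\in I\setminus A}\tau_i$, and average over these $\tau_i$ with (12). Since $(1-q)^{-B}\le C$, we find

$$e_j\le C(Nq)^4(1-q)^N\big[W(I_0)+\Pr(\mathcal G^c)\,W(I_1)\big],\qquad W(I)=\prod_{i\in I\setminus A}\frac{D_i^2}{D_i^2-q}. \tag{18}$$

To bound the products, set aside the exceptional factor and use Lemma 2. The separations $\Delta$ are supplied by (13). For the first set in $I_0$ take $\Delta=100q$ and $v=1$. For the second take $\Delta=q$ and $v=Cq\ln^4(1/q)$. This gives

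$$W(I_0)\le C\,q^{-1}\,q^{-0.56}\,\ln^{224}(1/q)\le C\,q^{-2}.$$

For $I_1$ take $\Delta=10^{-4}q$ and $v=1$, which gives $W(I_1)\le Cq^{-C}$. The probability in (16) decays faster than any power of $q$, so $\Pr(\mathcal G^c)\,W(I_1)\le C$.

Substituting in (18), we obtain $e_j\le CN^4q^2(1-q)^N$. This proves the Proposition, and with it Theorem 1. ∎

## 5. Conclusions

For pure qubit states, adaptive von Neumann measurements lose at most a factor of order $N^4$ in infidelity against collective measurements, whatever the prior. A six-state prior depending on $N$ attains this order. The asymptotic equivalence found in [4] for the isotropic and equatorial priors therefore does not extend to all priors. On the extremal prior, three-outcome measurements on single copies already recover the collective infidelity up to a constant. On another six-state prior, every scheme that measures each copy once loses a factor of order at least $N^2$.

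These factors compare errors at equal $N$, and the extremal errors are exponentially small. An unbounded ratio does not require such small errors. Taking $Nq=\ln N$ in (6) and (11) gives $E_{\rm CM}=N^{-2.1+o(1)}$ and $E_{\rm G}\ge c\,(\ln N)^4E_{\rm CM}$. We have made no attempt to optimise the constants, and the one in Theorem 1 is very large.

For generalised local measurements our bounds place the worst-case exponent between 2 and 4, and we have not determined it. Our lower bounds also do not cover protocols that return to a copy after measuring it weakly. Finally, it would be interesting to know how fast the ratio can grow for a finite prior that does not depend on $N$.

## References

1. S. Massar and S. Popescu, *Phys. Rev. Lett.* **74**, 1259 (1995).
2. R. D. Gill and S. Massar, *Phys. Rev.* A **61**, 042312 (2000).
3. E. Bagan, M. Baig and R. Muñoz-Tapia, *Phys. Rev. Lett.* **89**, 277904 (2002); E. Bagan, A. Monras and R. Muñoz-Tapia, *Phys. Rev.* A **71**, 062318 (2005).
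4. E. Bagan, M. Baig, A. Monras and R. Muñoz-Tapia, *Optimal reconstruction of a pure qubit state with local measurements*, quant-ph/0312167.
5. D. Brody and B. Meister, *Phys. Rev. Lett.* **76**, 1 (1996); A. Acín, E. Bagan, M. Baig, Ll. Masanes and R. Muñoz-Tapia, *Phys. Rev.* A **71**, 032338 (2005).
6. R. Nair, S. Guha and S.-H. Tan, *Realizable receivers for discriminating arbitrary coherent-state waveforms and multi-copy quantum states near the quantum limit*, arXiv:1212.2048.
7. R. S. Kennedy, MIT RLE Quarterly Progress Report **108** (1973); R. S. Bondurant, *Opt. Lett.* **18**, 1896 (1993).
8. M. Nussbaum and A. Szkoła, in *Theory of Quantum Computation, Communication, and Cryptography*, Lecture Notes in Computer Science **6519**, 1 (Springer, 2011).
9. C. W. Helstrom, *Quantum Detection and Estimation Theory* (Academic Press, New York, 1976).
10. K. Schütte and B. L. van der Waerden, *Math. Ann.* **123**, 96 (1951).
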